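# A SHORT PROOF OF CONVERGENCE FOR THE MANN TYPE RESOLVENT ITERATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an accretive operator with a zero, whose resolvents $J_r$ are defined on a closed convex set $K$ containing its domain. Wang and Song studied the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ under three alternative conditions on the parameters, one of which also requires uniform convexity. They proved that $x_n-J_rx_n\to0$. They deduced weak convergence to a zero in reflexive Opial spaces and in uniformly convex spaces with a Fréchet differentiable norm or a Kadec–Klee dual, and strong convergence when $K$ is compact. We give a short self-contained proof of these theorems under the same hypotheses. A bounded function of one real variable replaces Suzuki's lemma. In the two uniformly convex settings, a single test shows both that weak cluster points are zeros and that they coincide.

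*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, asymptotic regularity, weak convergence, strong convergence.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. An operator $A:D(A)\subset E\to2^E$ is *accretive* if

$$\|x-y\|\le\|x-y+t(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ t>0).\tag{1.1}$$

The definition by the duality mapping implies (1.1), and we use nothing else about accretivity. The *resolvent* of $A$ is $J_r=(I+rA)^{-1}$, $r>0$. The operator satisfies the *range condition* if $\overline{D(A)}\subset R(I+rA)$ for all $r>0$, and it is *$m$-accretive* if all these ranges equal $E$.

Throughout the paper, $A$ is accretive, $A^{-1}0\ne\emptyset$, and $K$ is a closed convex set with

$$\overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA).$$

Applying Mann's averaging [10] to the resolvents gives the sequence

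$$x_0\in K,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\tag{1.2}$$

where $\alpha_n\in(0,1)$ and $r_n>0$.

Kamimura and Takahashi [8] and Domínguez Benavides, López Acedo and Xu [3] proved weak convergence theorems for (1.2) in uniformly convex spaces that satisfy Opial's condition or have a Fréchet differentiable norm. Wang and Song [14] also treated reflexive Opial spaces, uniformly convex spaces with a Kadec–Klee dual, and compact $K$. They assumed one of the following:

- **(a)** $\alpha_n\to0$ and $r_n\to\infty$;
- **(b)** $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$;
- **(c)** $E$ is uniformly convex, $\limsup\alpha_n<1$ and $\liminf r_n>0$.

Their proofs rest on four quoted results: Suzuki's lemma [13], Browder's demiclosedness principle [1], Reich's proposition on products of nonexpansive mappings [12], and a lemma of García Falset, Kaczor, Kuczumow and Reich [4]. Our aim is to prove all the convergence theorems of [14] without quoting any of these. There are two main simplifications.

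The first concerns case (b). Suzuki's lemma descends from the work of Ishikawa [7] and Goebel and Kirk [6] (see [9] for an account), and its usual proof is an induction over long blocks of iterates. We use only two consecutive iterates. With $y_n=J_{r_n}x_n$ and $d_n=x_n-y_n$, the function

$$g(t)=\limsup_n\|y_n+td_n\|-t\limsup_n\|d_n\|$$

is bounded. One triangle inequality shows that, unless $d_n\to0$, it drops by a fixed amount whenever $t\ge1$ is multiplied by a suitable constant.

The second concerns uniformly convex spaces with a Fréchet differentiable norm or a Kadec–Klee dual. One test for the equality of two points (Lemma 2.2) is applied twice, to identify the weak cluster points and to prove that there is only one. No separate demiclosedness principle is needed.

We have not seen these two devices elsewhere. The other ingredients are adapted from earlier work and are proved here in the form needed. Lemma 2.1 is a sequential form of an inequality of Bruck [2]. Lemma 2.2 isolates the compactness argument of [4, Lemma 3.2]. Minimizing a distance over approximate fixed points is Goebel's idea [5], and the use of products of the iteration maps is Reich's [12]. Theorem 3.2 follows Opial's argument [11], and case (c) of Theorem 3.1 follows [14].

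## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A *weak cluster point* is the weak limit of a subsequence. We use standard consequences of the Hahn–Banach theorem, the reflexivity of uniformly convex spaces, and weak sequential compactness of bounded sets in reflexive spaces. In particular, a bounded sequence in a reflexive space converges weakly if it has only one weak cluster point.

For $x\in K$ we have $(x-J_rx)/r\in AJ_rx$. Hence (1.1) with $t=r$ gives

$$\|J_rx-y\|\le\|x-y-rv\|\qquad(x\in K,\ v\in Ay).\tag{2.1}$$

Taking $y=J_rx'$ and $v=(x'-y)/r$ shows that $J_r:K\to K$ is nonexpansive. Its fixed point set is $A^{-1}0$.

The space $E$ satisfies *Opial's condition* if $z_k\rightharpoonup q$ and $p\neq q$ imply $\limsup\|z_k-q\|<\limsup\|z_k-p\|$. The dual $E^*$ has the *Kadec–Klee property* if $f_k\rightharpoonup f$ and $\|f_k\|\to\|f\|$ imply $f_k\to f$.

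We use uniform convexity in the following form, where $t\in(0,1)$ is fixed and $\{\ell_k\}$ is bounded:

$$\|u_k\|,\|v_k\|\le\ell_k\quad\text{and}\quad\ell_k-\|tu_k+(1-t)v_k\|\to0\quad\Longrightarrow\quad u_k-v_k\to0.\tag{2.2}$$

To see this, let $\delta_E$ be the modulus of convexity and let $\ell_k\le M$. Write $tu_k+(1-t)v_k$ as a convex combination of $(u_k+v_k)/2$ and one endpoint. If $\|u_k-v_k\|\ge\varepsilon$, then $\ell_k\ge\varepsilon/2$, so the difference in (2.2) is at least $\varepsilon\min\{t,1-t\}\,\delta_E(\varepsilon/M)>0$.

**Lemma 2.1.** *Let $E$ be uniformly convex, let $S_k:K\to K$ be nonexpansive, and let $\{a_k\},\{b_k\}$ be bounded sequences in $K$ with $\|a_k-b_k\|-\|S_ka_k-S_kb_k\|\to0$. Then for each $t\in(0,1)$,*

$$S_k\big((1-t)a_k+tb_k\big)-(1-t)S_ka_k-tS_kb_k\to0.$$

*Proof.* Put $w_k=(1-t)a_k+tb_k$ and

$$u_k=\frac{S_kw_k-S_ka_k}{t},\qquad v_k=\frac{S_kb_k-S_kw_k}{1-t}.$$

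Both vectors have norm at most $\|a_k-b_k\|$, and $tu_k+(1-t)v_k=S_kb_k-S_ka_k$. By (2.2), $u_k-v_k\to0$. The expression in the lemma equals $t(1-t)(u_k-v_k)$. ∎

**Lemma 2.2.** *Let $E$ be reflexive, and suppose that its norm is Fréchet differentiable or that $E^*$ has the Kadec–Klee property. If $z_k\rightharpoonup q$ and*

$$\|p-q\|\le\liminf_k\|(1-t)p+tz_k-q\|\qquad\text{for all }t\in(0,1),\tag{2.3}$$

*then $p=q$.*

*Proof.* Suppose that $v=p-q\ne0$, and put $v_k=p-z_k$. Then $v_k\rightharpoonup v$, and (2.3) reads $\|v\|\le\liminf_k\|v-tv_k\|$.

If the norm has Fréchet derivative $f$ at $v$, then $f(v)=\|v\|$, and $\|v-tv_k\|=\|v\|-tf(v_k)+o(t)$ as $t\to0$, uniformly in $k$. This gives $\|v\|\le(1-t)\|v\|+o(t)$, which is false.

In the Kadec–Klee case, pass to a subsequence with $\|v-v_k/k\|\ge\|v\|-1/k^2$ for $k\ge2$. Choose $f_k\in E^*$ of norm one with

$$f_k(v)-f_k(v_k)/k\ge\|v\|-1/k^2.$$

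Since $f_k(v)\le\|v\|$ and $\{v_k\}$ is bounded, we get $f_k(v_k)\le1/k$ and $f_k(v)\to\|v\|$. Along a further subsequence, $f_k\rightharpoonup f$. Then $f(v)=\|v\|$, so $\|f\|=1$, and therefore $f_k\to f$. Thus $f_k(v_k)\to f(v)>0$, a contradiction. ∎

## 3. Weak convergence theorems

From now on, $A$, $K$ and $\{x_n\}$ are as in Section 1. We begin with [14, Theorem 3.1].

**Theorem 3.1.** *Let $E$ be a real Banach space.*

(i) *For each $p\in A^{-1}0$, the sequence $\{\|x_n-p\|\}$ is nonincreasing. In particular, it converges and $\{x_n\}$ is bounded.*

(ii) *If one of* (a), (b), (c) *holds, then $\|x_n-J_rx_n\|\to0$ for every $r>0$.*

*Proof.* Put $y_n=J_{r_n}x_n$ and $d_n=x_n-y_n$. For $p\in A^{-1}0$ we have $\|y_n-p\|\le\|x_n-p\|$, so

$$0\le(1-\alpha_n)\big(\|x_n-p\|-\|y_n-p\|\big)\le\|x_n-p\|-\|x_{n+1}-p\|.\tag{3.1}$$

This proves (i), and $\{y_n\}$ and $\{d_n\}$ are bounded as well.

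Since $d_n/r_n\in Ay_n$ and $x_{n+1}=y_n+\alpha_nd_n$, inequality (2.1) gives

$$\|J_rx_{n+1}-y_n\|\le|\alpha_n-r/r_n|\,\|d_n\|\qquad(r>0).\tag{3.2}$$

Hence

$$\|x_{n+1}-J_rx_{n+1}\|\le(2\alpha_n+r/r_n)\|d_n\|.$$

This settles case (a). In the other two cases $\{1/r_n\}$ is bounded, so it suffices to prove that $d_n\to0$.

*Case* (b). Choose $a,b$ with $0<a\le\alpha_n\le b<1$ for all large $n$. Put $c=\limsup\|d_n\|$ and

$$g(t)=\limsup_n\|y_n+td_n\|-tc\qquad(t\ge0).$$

By the triangle inequality, $|g(t)|\le\sup_n\|y_n\|$. Taking $r=r_{n+1}$ in (3.2) gives

$$\|y_{n+1}-y_n\|\le(1-\alpha_n)\|d_n\|+o(1).\tag{3.3}$$

Fix $t\ge1$. Since $d_{n+1}=\alpha_nd_n+y_n-y_{n+1}$,

$$y_{n+1}+td_{n+1}=(y_n+at\,d_n)+t(\alpha_n-a)d_n+(t-1)(y_n-y_{n+1}).$$

For large $n$,

$$0\le t(\alpha_n-a)+(t-1)(1-\alpha_n)\le t-at-(1-b),$$

so (3.3) yields

$$\|y_{n+1}+td_{n+1}\|\le\|y_n+at\,d_n\|+\big(t-at-(1-b)\big)\|d_n\|+o(1).$$

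Taking upper limits in $n$ and subtracting $tc$, we obtain

$$g(t)\le g(at)-(1-b)c.$$

Thus $g(a^{-k})\le g(1)-k(1-b)c$ for every $k\ge1$. Since $g$ is bounded, $c=0$.

*Case* (c). Fix $p\in A^{-1}0$. By (3.1), $\|x_n-p\|-\|y_n-p\|\to0$. By (1.1) with $t=r_n/2$,

$$\|y_n-p\|\le\big\|\tfrac12(x_n-p)+\tfrac12(y_n-p)\big\|\le\|x_n-p\|.$$

Now (2.2) with $\ell_n=\|x_n-p\|$ gives $d_n\to0$. ∎

**Remark.** The proof that $d_n\to0$ in case (b) uses only boundedness, the relation $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$, the bounds on $\alpha_n$, and (3.3). Since $(1-\alpha_n)\|d_n\|=\|x_{n+1}-x_n\|$, it also proves Suzuki's lemma, as stated in [14, Lemma 2.4], in full.

The next theorem comprises [14, Theorems 3.2 and 3.5].

**Theorem 3.2.** *Let $E$ be a reflexive Banach space satisfying Opial's condition. If one of* (a), (b), (c) *holds, then $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Let $x_{n_k}\rightharpoonup q$. Then $q\in K$, and Theorem 3.1 gives

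$$\|x_{n_k}-J_1q\|\le\|x_{n_k}-q\|+o(1).$$

Opial's condition forces $J_1q=q$, so every weak cluster point is a zero. If $p\ne q$ were two such points, then $\lim\|x_n-p\|$ and $\lim\|x_n-q\|$ would both exist, and by Opial's condition each would be smaller than the other. ∎

The next theorem comprises [14, Theorems 3.6 and 3.7].

**Theorem 3.3.** *Let $E$ be uniformly convex, and suppose that its norm is Fréchet differentiable or that $E^*$ has the Kadec–Klee property. If $\limsup\alpha_n<1$ and $\liminf r_n>0$, then $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Let $x_{n_k}\rightharpoonup q$. We verify (2.3), with $z_k=x_{n_k}$, for two choices of $p$.

*Step 1: $q$ is a zero.* Let $\mathcal Z$ be the set of bounded sequences $\{w_k\}$ in $K$ with $w_k-J_1w_k\to0$. It contains $\{x_{n_k}\}$ by Theorem 3.1, and it is closed under taking subsequences. It is also convex under termwise operations, by Lemma 2.1 with $S_k=J_1$. Put

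$$\rho=\inf\big\{\liminf_k\|w_k-q\|:\{w_k\}\in\mathcal Z\big\},$$

and choose $p_k\in K$ with $\|p_k-J_1p_k\|\le1/k$ and $\|p_k-q\|\le\rho+1/k$.

If $\{a_k\}$ and $\{b_k\}$ are subsequences of $\{p_k\}$, their midpoints form a sequence in $\mathcal Z$. Hence $\liminf\|\frac12(a_k+b_k)-q\|\ge\rho$. Applying (2.2) to $a_k-q$ and $b_k-q$, with $\ell_k=\rho+1/k$, gives $a_k-b_k\to0$. So $\{p_k\}$ is Cauchy, and its limit $p$ satisfies $J_1p=p$ and $\|p-q\|\le\rho$.

For each $t\in(0,1)$, the sequence $\{(1-t)p+tx_{n_k}\}$ belongs to $\mathcal Z$. Thus (2.3) holds by the definition of $\rho$, and Lemma 2.2 gives $q=p\in A^{-1}0$.

*Step 2: $q$ is the only weak cluster point.* Now let $p$ be any weak cluster point. It is a zero by Step 1. Choose $m_k>n_k$ with $x_{m_k}\rightharpoonup p$, and put

$$T_n=\alpha_nI+(1-\alpha_n)J_{r_n},\qquad S_k=T_{m_k-1}\cdots T_{n_k}.$$

Each $S_k$ is nonexpansive, fixes $p$ and $q$, and sends $x_{n_k}$ to $x_{m_k}$. Fix $t\in(0,1)$ and put $w_k=(1-t)p+tx_{n_k}$. Since $\lim\|x_n-p\|$ exists, Lemma 2.1 applies with $a_k=p$ and $b_k=x_{n_k}$. It gives

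$$S_kw_k-(1-t)p-tx_{m_k}\to0,$$

so $S_kw_k\rightharpoonup p$. By weak lower semicontinuity of the norm,

$$\|p-q\|\le\liminf_k\|S_kw_k-S_kq\|\le\liminf_k\|w_k-q\|.$$

This is (2.3), so $p=q$. ∎

Taking $K=E$ or $K=\overline{D(A)}$ gives [14, Corollaries 3.3, 3.4, 3.8 and 3.9].

**Corollary 3.4.** *Let $A$ be an accretive operator with a zero. Suppose that $A$ is $m$-accretive and $x_0\in E$, or that $A$ satisfies the range condition, $D(A)$ is convex and $x_0\in\overline{D(A)}$. If $E$, $\{\alpha_n\}$ and $\{r_n\}$ satisfy the hypotheses of Theorem 3.2 or Theorem 3.3, then the sequence* (1.2) *converges weakly to a zero of $A$.*

## 4. Strong convergence theorems

The last theorem contains [14, Theorems 4.1 and 4.3 and Corollary 4.2].

**Theorem 4.1.** *Let $E$ be a real Banach space, and let one of* (a), (b), (c) *hold. If $\{x_n\}$ has a norm convergent subsequence, in particular if $K$ is compact, then $\{x_n\}$ converges strongly to a zero of $A$.*

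*Proof.* If $x_{n_k}\to p$, then $p\in K$, and $J_1p=p$ by Theorem 3.1(ii). By Theorem 3.1(i), $\{\|x_n-p\|\}$ is nonincreasing. It has a subsequence tending to $0$, so it tends to $0$. ∎

Taking $K=\overline{D(A)}$ gives [14, Corollary 4.4].

**Corollary 4.2.** *Let $A$ be an accretive operator with a zero that satisfies the range condition. Let $\overline{D(A)}$ be compact and convex, and let $x_0\in\overline{D(A)}$. If one of* (a), (b), (c) *holds, then the sequence* (1.2) *converges strongly to a zero of $A$.*
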